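# A Data-Independent Certificate for All Penalty Weights of a Quadratic Program

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wu and Braatz certify the cost of solving an $\ell_1$-penalized quadratic program (QP) from its dimension and tolerance alone, once the penalty weights have been chosen. The weights, however, are tuning parameters. This article asks whether one *data-independent* certificate can cover every choice of $k$ weights. For two-sided penalties of ranks $n_1,\dots,n_k\ge1$, we prove that a table of $O(n_1\cdots n_k\,\epsilon^{-k/2})$ points contains a $(1+\epsilon)$-optimal solution for every weight vector. The constant depends only on $k$, the bound holds for arbitrary norms, and a Lasso with $k$ groups of variables attains it. Earlier bounds for several weights depend on the range of the weights or on the numerical data. A table that meets the bound up to a polylogarithmic factor is computed in a data-independent number of arithmetic operations. For one-sided penalties no polynomial certificate exists: a soft-constrained QP with $n$ variables and one weight can require $2^{n-1}$ points.

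## I. Introduction

An optimization routine inside a control loop needs a bound on its work that is known before the data arrive. Wu and Braatz [1] give such a bound for box-constrained QPs (Box-QPs). It is $O(n^3)$ up to a logarithmic factor and involves only the dimension and the tolerance. They transfer this *data-independent* certificate to the Lasso and to QPs with $\ell_1$-softened constraints, whose duals are Box-QPs.

In these reductions the penalty weights become the side lengths of the box, and the certificate applies after they have been fixed. There are usually several weights. The aircraft example of [1], for instance, has one for the input constraints and another for the output constraints.

This article seeks a certificate that also covers the tuning. *How many points must be stored so that, for every vector of $k$ weights, one of them is optimal up to a factor $1+\epsilon$?* The weights range over an unbounded set, and the scales at which the solution changes can be arbitrarily far apart. Our emphasis is on $k\ge2$. There the weights cannot be treated one at a time, because the scales that matter for one weight move with the others.

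### A. Related work

With one weight, exact solution paths can have exponentially many pieces [2], [3], although the Lasso path has polynomial smoothed complexity [4]. Approximate paths are studied in [2], [5], [6]. Mairal and Yu [2] obtain $\lceil\log(\lambda_\infty/\lambda_1)/\sqrt\epsilon\,\rceil$ pieces, where $\lambda_\infty/\lambda_1$ is the data-dependent ratio of the first and last breakpoints.

For several weights, [7] treats bounded parameter domains with problem-dependent constants. In multiobjective optimization, Papadimitriou and Yannakakis [8] cover $k+1$ objectives with values in $[2^{-L},2^L]$ by $O((L/\epsilon)^k)$ points. The tables studied here correspond to the $\epsilon$-convex Pareto sets of [9] and the multi-parametric approximation sets of [10]. The worst-case size bounds in those works also depend on the range of the objective values.

Several of our tools have precedents.

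- Keeping only undominated grid points comes from [8].
- Counting objects through the rank of a matrix of determinants is in the spirit of Lovász's exterior-algebra method [11].
- Reading scales from ratios of polynomial coefficients is standard in tropical geometry [12].
- The solver for fixed weights follows Nesterov's approach to relative accuracy [13].
- The exponential example applies the reflections of [14], [15] to a hyperbola, with widely separated coefficients as in [16].

### B. Contributions

For any fixed number $k$ of weights, this article

1. proves that the worst-case table size for two-sided penalties of ranks $n_1,\dots,n_k\ge1$ is
$$\Theta\Big(\prod_{j=1}^k \frac{n_j}{\sqrt\epsilon}\Big),$$
with no logarithmic factor and no dependence on the data (Theorems 2 and 3);
2. gives a deterministic algorithm that builds a table in a data-independent, polynomial number of operations (Theorem 4);
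3. shows that one-sided penalties can require exponentially large tables, although for fixed weights both kinds of penalty reduce to a Box-QP (Theorem 5).

### C. Notation

The all-ones vector is $\mathbf 1$, the unit vectors are $e_j$, and $u_+=\max(u,0)$. Throughout, $k\ge1$ and $0<\epsilon\le1$. The symbol $C_k$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $k$, and $C_k$ may change between occurrences. An operation is an exact arithmetic operation, square root, or comparison.

## II. Problem Formulations

### A. QPs with two-sided penalties

The main object is the family
$$
f_\rho(x)=\tfrac12\|A_0x-b_0\|_2^2+\sum_{j=1}^k\rho_j\|A_jx-b_j\|_1,\qquad x\in\mathbb R^n,\ \rho>0. \tag{1}
$$
It is the soft-constrained QP of [1] with a sum-of-squares cost and with constraints in opposite pairs. For a partition $I_1,\dots,I_k$ of the variables, it includes the Lasso
$$
\tfrac12\|Ax-b\|_2^2+\sum_{j=1}^k\rho_j\|x_{I_j}\|_1. \tag{2}
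$$

**Definition 1.** A finite set $X$ is an *$\epsilon$-table* for a family $f_\rho\ge0$ if $\min_{x\in X}f_\rho(x)\le(1+\epsilon)\inf_x f_\rho(x)$ for every $\rho>0$.

### B. Reduction to squared norms

Let $N_j(x)=\|A_jx-b_j\|$ for $j=0,\dots,k$, with an arbitrary norm for each $j$. Put
$$n_j=\operatorname{rank}A_j,\qquad M=\prod_{j=1}^k(n_j+1).$$
The rank of $A_0$ does not enter $M$. It suffices to study
$$
\sum_{j=0}^k\mu_jN_j(x)^2,\qquad \mu>0. \tag{3}
$$

**Lemma 1.** *Let $X$ be an $\epsilon$-table for (3).*

(i) *For any $p_j\in(0,2]$, $X$ is an $\epsilon$-table for $\sum_{j=0}^k\rho_jN_j^{p_j}$. This includes (1).*

(ii) *For every $x^*$, some convex combination $\bar x$ of at most $k+2$ points of $X$ satisfies $N_j(\bar x)^2\le(1+\epsilon)N_j(x^*)^2$ for all $j$.*

*Proof.* (i) Fix $x^*$ and numbers $u_j>N_j(x^*)^2$. The tangent to the concave function $\rho_ju^{p_j/2}$ at $u_j$ has the form $\mu_ju+c_j$ with $\mu_j>0$ and $c_j\ge0$. Hence
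$$\min_{X}\sum_j\rho_jN_j^{p_j}\le(1+\epsilon)\sum_j\mu_ju_j+\sum_jc_j\le(1+\epsilon)\sum_j\rho_ju_j^{p_j/2}.$$
Let $u_j\downarrow N_j(x^*)^2$.

(ii) Write $u(x)=(N_j(x)^2)_j$. If $(1+\epsilon)u(x^*)$ were outside $\operatorname{conv}u(X)+\mathbb R_+^{k+1}$, a strictly separating vector $\mu\ge0$, perturbed to be positive, would contradict Definition 1. Now apply Carathéodory's theorem and the convexity of $N_j^2$. ∎

## III. Preliminary: Geometry of the Weights

A point $x$ matters only through its residual $v=(A_jx-b_j)_{j=0}^k$, so we store residuals. They form an affine space $\mathcal A$. If $0\in\mathcal A$, one entry suffices, so assume $0\notin\mathcal A$. Let $U$ be the direction space of $\mathcal A$ and $\hat U$ the linear span of $\mathcal A$. Let $\xi$ be the linear functional on $\hat U$ that equals $1$ on $\mathcal A$. Its kernel is $U$.

Write $\mu_j=4^{t_j}$ and define
$$\|v\|_t^2=\sum_j4^{t_j}\|v_j\|^2,\qquad F(t)=\min_{v\in\mathcal A}\|v\|_t,\qquad \phi=\log_2F .$$
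The function $\phi$ is nondecreasing and satisfies $\phi(t+c\mathbf 1)=\phi(t)+c$. It is therefore 1-Lipschitz in $\|\cdot\|_\infty$. By homogeneity,
$$
|\xi(y)|\,F(t)\le\|y\|_t\qquad(y\in\hat U). \tag{4}
$$
Fix a minimizer $v(t)$, the same for all $t+c\mathbf 1$. The *share* of term $j$ is
$$s_j(t)=4^{t_j}\|v_j(t)\|^2/F(t)^2 .$$
The shares sum to one.

### A. Nearby weights

**Lemma 2.** *Let $\Delta=t'-t$ and $\|\Delta\|_\infty\le1$.*

(i) *$\|v(t)\|_{t'}^2\le\big(1+9\sum_js_j(t)\Delta_j^2\big)F(t')^2$.*

(ii) *Let $\|\Delta\|_\infty\le\sqrt\eta\le1$. If $\tilde v\in\mathcal A$ and $\|\tilde v\|_t^2\le(1+\eta)F(t)^2$, then $\|\tilde v\|_{t'}^2\le(1+49\eta)F(t')^2$.*

*Proof.* See Appendix A. ∎

**Definition 2.** For $a\in\mathbb Z^{k+1}$ with $a_0=0$, the *cell* with corner $a$ is
$$\mathcal C=\{t:\ a_j\le t_j-t_0<a_j+1,\ j=1,\dots,k\}.$$
Its *balance* is $\delta_{\mathcal C}=\min_{0\le j\le k}\ \sup_{t\in\mathcal C}s_j(t)$.

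### B. Distant weights

There are infinitely many cells. Most can be skipped, because the weight of a negligible term can be raised at little cost. Raising it to infinity imposes an equality constraint.

For $J\subseteq\{0,\dots,k\}$, call
$$\mathcal A_J=\{v\in\mathcal A:\ v_j=0\text{ for }j\notin J\}$$
a *face* if it is nonempty. A face is an instance of (3) with $|J|$ terms, in which $\min J$ plays the role of index $0$. It has its own $F_J$, $\phi_J$ and cells, and its value of $M$ is at most the original one.

From now on let $\eta=\epsilon/55$. For a shift $\omega\in[0,\eta)^{k+1}$, call a grid point $g\in\omega_J+\eta\mathbb Z^J$ *maximal* if
$$\phi_J(g)\le0<\phi_J(g+\eta e_j)\quad\text{for all }j\in J .$$
A residual $v$ *serves* $g$ if $v\in\mathcal A_J$ and $\|v\|_g^2\le(1+49\eta)F_J(g)^2$.

**Lemma 3.** (i) *For any shift, a finite set that serves all maximal points of all faces is an $\epsilon$-table for (3).*

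(ii) *Let $\mathcal C$ be a cell of a face with $|J|=q+1\ge2$. For a uniformly random shift, the expected number of maximal points in $\mathcal C$ is at most $3\delta_{\mathcal C}\,\eta^{-q}$.*

*Proof.* See Appendix A. ∎

## IV. Tables of Size $\Theta(n_1\cdots n_k\,\epsilon^{-k/2})$

### A. Number of balanced cells

The central estimate says that few cells allow all terms to matter, wherever those cells lie.

**Theorem 1.** *For $0<\delta\le1$, at most $C_kM\log^k(2/\delta)$ cells have balance at least $\delta$.*

*Proof.* See Appendix B. ∎

Summing over dyadic ranges of $\delta$ gives, for every face with $|J|\ge2$,
$$
\sum_{\mathcal C}\delta_{\mathcal C}^{\,p}\le C_kM\qquad\text{for all }p\ge\frac1{2k}. \tag{5}
$$

### B. Upper bound

**Theorem 2.** *For all data and all norms, (3) has an $\epsilon$-table with at most $C_kM\epsilon^{-k/2}$ entries. The same holds for (1) and (2).*

*Proof.* For each face with $|J|=1$, store one minimizer.

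Consider a cell $\mathcal C$ of a face with $|J|=q+1\ge2$, and suppose $\delta=\delta_{\mathcal C}>0$. Choose $j$ with $s_j\le\delta$ throughout $\mathcal C$, and normalize $t_i=0$ for some $i\ne j$. On $\mathcal C$, the other $q$ coordinates range over intervals of length at most $2$. Split this range into boxes with side $\min(1,\sqrt{\eta/\delta})$ in direction $j$ and side $\sqrt\eta$ in the other directions.

In each box that meets $\mathcal C$, pick a point $t\in\mathcal C$. For $t'$ in the same box, $\sum_ls_l(t)(t'_l-t_l)^2\le2\eta$. By Lemma 2(i), the minimizers at these
$$O\big(\eta^{-(q-1)/2}(1+\sqrt{\delta/\eta})\big)$$
points serve every maximal point in $\mathcal C$.

Draw the shift at random, and store these minimizers only if $\mathcal C$ contains a maximal point. By Lemma 3(ii), this has probability at most $\min(1,3\delta\eta^{-q})$, which is at most both $1$ and $3\delta^{1/(2q)}\eta^{-1/2}$. Cells of balance zero almost surely contain no maximal point. The expected number of entries for the face is thus at most
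$$C_k\,\eta^{-q/2}\sum_{\mathcal C}\big(\delta_{\mathcal C}^{1/(2q)}+\delta_{\mathcal C}^{1/2}\big)\le C_kM\eta^{-k/2},$$
by (5). There are fewer than $2^{k+1}$ faces, so some shift gives the stated size. Lemmas 3(i) and 1(i) complete the proof. ∎

### C. Lower bound

Relative error sees only the largest summands of a separable objective. A matching example therefore needs to couple the groups.

**Theorem 3.** *Let $n_1,\dots,n_k\ge1$. There is a Lasso (2), with $|I_j|=n_j$ and $A$ square and invertible, for which every $\epsilon$-table has at least*
$$(8k^{3/2})^{-k}\prod_{j=1}^k\frac{n_j}{\sqrt\epsilon}$$
*entries.*

*Proof.* See Appendix C. ∎

### D. Algorithm implementation

Now take the norms of (1). Let $m$ be the total number of rows of $A_0,\dots,A_k$. Assume $n\le m$, as holds for every strictly convex QP. A search over scales would take data-dependent time, so the balanced cells are located algebraically.

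Fix a face. Let $Z$ be a matrix of full column rank whose range is $\{(y,\xi(y)):y\in\hat U\}$, with $\hat U$ taken for that face. Its rows form blocks $Z_j$ for $j\in J$, together with one row $Z_*$ for $\xi$. Expand
$$
\det\sum_{j\in J\cup\{*\}}\mu_jZ_j^\top Z_j=\sum_\alpha D_\alpha\mu^\alpha . \tag{6}
$$
Call $\hat\mu>0$ with $\hat\mu_*=1$ an *anchor* if there are an exponent $\alpha$ with $D_\alpha>0$ and an arbitrarily oriented spanning tree on $J\cup\{*\}$ such that
$$D_{\alpha+e_i-e_j}\,\hat\mu_i=D_\alpha\,\hat\mu_j\quad\text{for each edge }(i,j).$$
The polynomial (6) is homogeneous, with degree at most $n_j+1$ in $\mu_j$ and at most $1$ in $\mu_*$. It therefore has $O(M)$ monomials. An exponent and an oriented tree determine at most one anchor, so there are $O(M)$ anchors.

**Lemma 4.** *Let $t$ lie in a cell of balance at least $\delta>0$, and let $\phi_J(t)=0$. Then some anchor satisfies $|t_j-\log_4\hat\mu_j|\le C_k\log(2m/\delta)$ for all $j\in J$.*

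*Proof.* See Appendix D. ∎

> **Algorithm 1** An $\epsilon$-table for (1)
>
> **Input:** the data of (1) and $\epsilon$.
>
> **if** some $x$ satisfies $A_jx=b_j$ for all $j$, **return** $\{x\}$.
>
> Set $\eta=\epsilon/55$ and $R=\lceil C_k\log(2m/\epsilon)/\sqrt\eta\,\rceil$.
>
> **for** each face $\mathcal A_J$:
>
> 1. Compute (6) by interpolation and list the anchors. If $|J|=1$, use the single weight $\hat\mu=1$ instead.
> 2. For each anchor and each $z\in\mathbb Z^J$ with $z_{\min J}=0$ and $\|z\|_\infty\le R$, set $\mu_j=\hat\mu_j(1+\sqrt\eta)^{z_j}$.
> 3. For each such $\mu$, minimize (3) over the face within a factor $1+\eta$, and store the result.
>
> **return** the stored points.

**Theorem 4.** *With $C_k$ large enough, Algorithm 1 returns an $\epsilon$-table for (1) with at most*
$$\mathcal N=O\big(M\epsilon^{-k/2}\log^k(2m/\epsilon)\big)$$
*entries. It uses $O\big(\mathcal N\,(m^3+m^{2.5}/\epsilon)\big)$ operations, whatever the data.*

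*Proof.* *Correctness.* By Lemma 3(ii) and (5), the expected number of maximal points in cells of balance below $\delta_0$, over all faces with $|J|\ge2$, is at most $C_kM\eta^{-k}\sqrt{\delta_0}$. Since $M\le(m+1)^k$, this is less than one for some $\delta_0$ with $\log(1/\delta_0)=O(\log(2m/\epsilon))$.

Hence, for some shift, all maximal points of these faces lie in cells of balance at least $\delta_0$. The algorithm need not know this shift. By Lemma 4, each such point is, modulo $\mathbf 1$, within $\sqrt\eta$ in every coordinate of some $\log_4\mu$ from Step 2. It is served by Lemma 2(ii). Faces with $|J|=1$ are served by their single entry. Lemmas 3(i) and 1(i) now apply.

*Cost.* Step 1 needs $O(M)$ determinants and an interpolation in each variable, so it takes $O(Mm^3)$ operations.

For Step 3, rescale block $j$ by $\sqrt{\mu_j}$. The objective becomes a squared norm $E$ with $\|v\|_2^2\le E(v)\le m\|v\|_2^2$. Let $E^*$ be its minimum on the face, let $\sigma=\eta/3$, and put
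$$E_\sigma(v)=\min_w\big\{E(w)+(m/\sigma)\|v-w\|_2^2\big\}.$$
The triangle and Cauchy–Schwarz inequalities give $E_\sigma\le E\le(1+\sigma)E_\sigma$. The gradient of $E_\sigma$ is Lipschitz with constant $\Lambda=2m/\sigma$. It is computed blockwise, by scaling or by sorting and soft-thresholding.

The accelerated projected gradient method has error at most $2\Lambda\|v^0-v^*\|_2^2/(i+1)^2$ after $i$ steps, where $v^*$ is a minimizer [17, Thm. 4.4]. Apply it to $E_\sigma$ on the face, starting at the point $v^0$ of least Euclidean norm. Then
$$\|v^0-v^*\|_2^2\le\|v^*\|_2^2\le E(v^*)\le2E^*.$$
After $\lceil3\sqrt m/\sigma\rceil$ steps, $E\le(1+\sigma)^2E^*\le(1+\eta)E^*$. Each step costs $O(m^2)$ after one QR factorization, and $x$ is recovered by one linear solve. ∎

## V. Applications

### A. A Box-QP for all box sizes

Let $H\succeq0$ and $h\ne0$, and consider
$$
f^*(\rho)=\min\big\{\tfrac12z^\top Hz+h^\top z:\ \|z_{I_j}\|_\infty\le\rho_j,\ j=1,\dots,k\big\}<0 .
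$$
In input-constrained predictive control, $\rho_j$ is the limit of actuator $j$ and $|I_j|$ is the horizon.

**Corollary 1.** *There are $O(\prod_j|I_j|\cdot\epsilon^{-k/2})$ vectors such that, for every $\rho>0$, a nonnegative combination of at most $k+2$ of them is feasible and has objective at most $f^*(\rho)/(1+\epsilon)$.*

*Proof.* Apply Theorem 2 on the hyperplane $h^\top z=-1$, with $N_0=\|H^{1/2}z\|_2$ and $N_j=\|z_{I_j}\|_\infty$. For an optimal $z^*$, put $c=-h^\top z^*>0$. Take $\bar z$ from Lemma 1(ii) applied to $z^*/c$. Then $c\bar z/(1+\epsilon)$ is feasible, and its objective is at most $(\tfrac12z^{*\top}Hz^*-c)/(1+\epsilon)$. ∎

### B. Regression with two penalties

The elastic net, the fused Lasso and the sparse-group Lasso all have the form in Lemma 1(i) with $k=2$. With $n$ features, $O(n^2/\epsilon)$ coefficient vectors therefore cover the whole quadrant of weights. This holds for every design matrix and every number of samples.

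### C. One-sided soft constraints

As the weight varies, the dual box $[-\rho,\rho]$ of a two-sided penalty is dilated about its center. The dual box $[0,\rho]$ of a one-sided penalty is dilated about a vertex. The difference is immaterial for a single solve, but it changes the table size exponentially.

**Theorem 5.** *For every $n\ge2$ and $\kappa\ge1$, there are $G\in\mathbb R^{2n\times n}$ and $g\in\mathbb R^{2n}$ with the following property. Any set that contains, for every $\rho>0$, a point within a factor $\kappa$ of the minimum of*
$$\tfrac12\|y\|_2^2+\rho\,\|(Gy-g)_+\|_1$$
*has at least $2^{n-1}$ elements.*

*Proof.* See Appendix E. ∎

## VI. Conclusion

For a fixed number of two-sided penalties, a data-independent certificate extends from one weight vector to all of them. The worst-case table size is $\Theta(n_1\cdots n_k\,\epsilon^{-k/2})$. One-sided penalties admit no polynomial bound.

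The results concern fixed data $A_j,b_j$ and exact arithmetic. The constants have not been optimized, and no numerical experiments were run. Algorithm 1 exceeds the optimal size bound by a factor $\log^k(2m/\epsilon)$, which we have not removed.

## Appendix

### A. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Write $\mu_j=4^{t_j}$, $\mu'_j=4^{t'_j}$ and $r_j=\|v_j(t)\|$. For any $\tilde v\in\mathcal A$, write $\tilde r_j=\|\tilde v_j\|$. Optimality and the triangle inequality give
$$\sum_j\mu_j\big((1-\lambda)r_j+\lambda\tilde r_j\big)^2\ge F(t)^2\qquad(0\le\lambda\le1).$$
Differentiating at $\lambda=0$ yields
$$
\sum_j\mu_jr_j\tilde r_j\ge\sum_j\mu_jr_j^2 . \tag{7}
$$

(i) We have $\mu'_j\tilde r_j^2\ge2\mu_jr_j\tilde r_j-\mu_j^2r_j^2/\mu'_j$. Taking $\tilde v=v(t')$ and using (7),
$$\|v(t)\|_{t'}^2-F(t')^2\le F(t)^2\sum_js_j(t)\big(2^{\Delta_j}-2^{-\Delta_j}\big)^2 .$$
Now use $|2^{\Delta_j}-2^{-\Delta_j}|\le\frac32|\Delta_j|$ and $F(t)\le2F(t')$.

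(ii) By (7), $\sum_j\mu_j(\tilde r_j-r_j)^2\le\eta F(t)^2$. Cauchy–Schwarz then gives $\sum_j\mu_j|\tilde r_j^2-r_j^2|\le3\sqrt\eta\,F(t)^2$. Since $|\mu'_j-\mu_j|\le3\sqrt\eta\,\mu_j$,
$$\|\tilde v\|_{t'}^2-\|v(t)\|_{t'}^2\le(\eta+9\eta)F(t)^2\le40\eta F(t')^2 .$$
Add the bound from (i). ∎

*Proof of Lemma 3.* (i) Normalize $t$ so that $\phi(t)=0$. Round it down to a grid point $g$, and start with $J=\{0,\dots,k\}$. Process each coordinate $j$ once, raising $g_j$ to the largest grid value that keeps $\phi_J(g)\le0$.

If there is no largest value, the minimizers stay bounded as $g_j\to\infty$, and their $j$th blocks tend to zero. A limit point shows that $\mathcal A_{J\setminus\{j\}}$ is a face with $\phi_{J\setminus\{j\}}(g)\le0$. In that case delete $j$ from $J$. The set $J$ stays nonempty because $0\notin\mathcal A$.

Later raises and deletions cannot decrease the value at $g+\eta e_j$. The final $g$ is therefore maximal, and $g_j\ge t_j-\eta$ for $j\in J$. If $v$ serves $g$, then
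$$\|v\|_t^2\le4^\eta(1+49\eta)\le(1+3\eta)(1+49\eta)\le1+\epsilon .$$

(ii) Choose $j$ with $s_j\le\delta_{\mathcal C}$ on $\mathcal C$. Using $v(t)$ as a trial point gives, for $t\in\mathcal C$,
$$\phi_J(t+\eta e_j)-\phi_J(t)\le\tfrac12\log_2\big(1+(4^\eta-1)s_j(t)\big)\le3\eta\delta_{\mathcal C}.$$
So the set $\{t\in\mathcal C:\phi_J(t)\le0<\phi_J(t+\eta e_j)\}$ meets each line $t+c\mathbf 1$ in a $c$-interval of length at most $3\eta\delta_{\mathcal C}$. The differences $t_l-t_{\min J}$ range over a unit cube, so this set has volume at most $3\eta\delta_{\mathcal C}$. The expected number of grid points in it is its volume divided by $\eta^{q+1}$. ∎

### B. Proof of Theorem 1

We attach a large determinant to each balanced cell. We then extend these determinants to a diagonally dominant matrix of small rank.

Call $(w,y)$ *admissible at $a$* if $y\in\hat U$, $\|y\|_a\le1$, and $w$ is a linear functional on the whole residual space that vanishes on $U$ and satisfies $|w(\cdot)|\le\|\cdot\|_a$. Write $w_j$ for the restriction of $w$ to block $j$.

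**Lemma 5.** *If the cell $\mathcal C$ with corner $a$ has balance at least $\delta$, there are pairs $(w^{a,i},y^{a,i})$, $i=0,\dots,k$, admissible at $a$, with*
$$\Big|\det\big[w_j^{a,i}(y_j^{a,i})\big]_{i,j=0}^k\Big|\ge\Big(\frac{\delta}{12\sqrt{k+1}}\Big)^{k+1}.$$

*Proof.* Let $\theta\in\mathbb R^{k+1}$ with $\|\theta\|_\infty=1$, and let $\Theta$ multiply block $j$ by $\theta_j$. This map is a contraction in every norm $\|\cdot\|_t$. Put
$$\gamma=\max\{\operatorname{dist}_a(\Theta y,U):\ y\in\hat U,\ \|y\|_a\le1\}.$$
We claim that $\gamma\ge\delta/12$.

Choose $j$ with $|\theta_j|=1$. Take $t\in\mathcal C$ with $t_0=0$, and write $v=v(t)$ and $F=F(t)$. Since $\|\cdot\|_a\le\|\cdot\|_t\le2\|\cdot\|_a$,
$$\operatorname{dist}_t(\Theta y,U)\le2\gamma\|y\|_t\qquad(y\in\hat U).$$
Let $u\in U$ be nearest to $\Theta v$ in $\|\cdot\|_t$. Then $\|\Theta v-u\|_t\le2\gamma F$, and $\|u\|_t\le2F$ because $0\in U$. Next choose $u'\in U$ with $\|\Theta u-u'\|_t\le4\gamma F$. It follows that $\|\Theta^2v-u'\|_t\le6\gamma F$.

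The map $I-\Theta^2$ annihilates block $j$ and enlarges no block. Since $v-u'\in\mathcal A$,
$$F\le\|v-u'\|_t\le\|v-\Theta^2v\|_t+6\gamma F\le\Big(\sqrt{1-s_j(t)}+6\gamma\Big)F .$$
Thus $\gamma\ge s_j(t)/12$. Taking the supremum over $t$ proves the claim.

By the dual formula for the distance to a subspace, some admissible pair satisfies
$$\sum_j\theta_jw_j(y_j)=w(\Theta y)\ge\delta/12 .$$
Choose the $k+1$ rows $(w_j(y_j))_j$ one at a time, each time with $\theta$ orthogonal to the earlier rows. Since $\|\theta\|_2\le\sqrt{k+1}$, each row is at Euclidean distance at least $\delta/(12\sqrt{k+1})$ from the span of its predecessors. ∎

For corners $a,c$ of cells of balance at least $\delta$, define
$$K(a,c)=\det\big[w_j^{a,i}(y_j^{c,i})\big]_{i,j=0}^k .$$
Each $w^{a,i}$ vanishes on $U$, so row $i$ of the inner matrix has sum
$$
w^{a,i}(y^{c,i})=w^{a,i}(v(a))\;\xi(y^{c,i}). \tag{8}
$$
Replacing any one column by the column of row sums leaves the determinant unchanged. We use this twice.

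**(1) Rank.** Replace column $0$ and expand:
$$K(a,c)=\sum_{\pi}\operatorname{sgn}(\pi)\,w^{a,\pi(0)}(v(a))\,\xi(y^{c,\pi(0)})\prod_{j=1}^kw_j^{a,\pi(j)}\big(y_j^{c,\pi(j)}\big).$$
The $j$th blocks of vectors in $\hat U$ lie in a space of dimension at most $n_j+1$. As a matrix indexed by $(a,c)$, each summand is therefore an entrywise product of matrices of ranks at most $1,n_1+1,\dots,n_k+1$. Hence
$$
\operatorname{rank}K\le(k+1)!\,M . \tag{9}
$$

**(2) Decay.** Put $\Delta=a-c$. The entries of column $j$ are at most $2^{\Delta_j}$ in absolute value. By (4) and (8), the row sums are at most $2^{\phi(a)-\phi(c)}$ in absolute value. Replacing a column with the largest $\Delta_j$ gives
$$|K(a,c)|\le(k+1)!\;2^{\,\phi(a)-\phi(c)+\sum_j\Delta_j-\max_j\Delta_j}.$$
Define
$$\psi(a)=\phi(a)+\frac k{k+1}\sum_ja_j,\qquad \tilde K(a,c)=2^{\psi(c)-\psi(a)}K(a,c).$$
The matrix $\tilde K$ has the same rank and diagonal as $K$, and
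$$
|\tilde K(a,c)|\le(k+1)!\;2^{\frac1{k+1}\sum_j\Delta_j-\max_j\Delta_j}\le(k+1)!\;2^{-\|\Delta\|_\infty/(k+1)}. \tag{10}
$$
The last step uses $\max_j\Delta_j-\min_j\Delta_j\ge\|\Delta\|_\infty$, which holds because $\Delta_0=0$.

**(3) Counting.** Take finitely many of these corners, all congruent modulo an integer $d\ge1$. By (10), the absolute off-diagonal entries in each row of the corresponding submatrix of $\tilde K$ sum to at most
$$(k+1)!\sum_{z\in\mathbb Z^k\setminus\{0\}}2^{-d\|z\|_\infty/(k+1)}\le C_k2^{-d/(k+1)} .$$
For a suitable $d=O(\log(2/\delta))$, this is less than the diagonal bound of Lemma 5. The submatrix is then strictly diagonally dominant, hence nonsingular. By (9), it has at most $(k+1)!\,M$ rows. There are $d^k$ congruence classes, which proves Theorem 1. ∎

### C. Proof of Theorem 3

**(1) Construction.** Let $L_j=\lfloor(n_j-1)/k\rfloor$ and $L=\sum_jL_j$. Choose distinct nonzero reals $\zeta_{j,l}$ for $1\le j\le k$ and $0\le l\le L_j$.

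There are $k$ blocks of variables. Block $c$ contains $x_{c,j,l}$ for all $j$ and all $0\le l<L_j$, and also $x_{c,c,L_c}$. A variable with second index $j$ belongs to group $I_j$. With $0^0=1$, define
$$r_{c,i}(x)=\sum_{j,l}\zeta_{j,l}^{\,i}\,x_{c,j,l}-0^i,\qquad 0\le i\le L .$$
For a large $T$, take the objective
$$f_\rho(x)=\frac12\sum_{c,i}T^{-2i}r_{c,i}^2+\sum_j\rho_j\Big(\sum_lT^{2l}|x_{j,j,l}|+\sum_{c\ne j}\sum_lT^{2l+1}|x_{c,j,l}|\Big).$$
Each block has a square, invertible Vandermonde matrix, and rescaling the variables gives the form (2). Group $j$ has $kL_j+1\le n_j$ variables. Pad it with uncoupled variables that have identity design and zero target. These can always be set to zero.

**(2) Test weights.** Let $\alpha$ be a vector of even integers with $0\le\alpha_j\le L_j$. Put
$$p=\sum_j\alpha_j,\qquad P(\zeta)=\prod_j\prod_{l<\alpha_j}(\zeta-\zeta_{j,l}).$$
For $\nu\in(0,1]^k$, set
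$$\rho_j(\alpha,\nu)=\nu_j\,|P(0)P(\zeta_{j,\alpha_j})|\;T^{-2p-2\alpha_j}.$$
Multiply the objective by $T^{2p}$ and let $T\to\infty$.

- The coefficient of $r_{c,i}^2$ tends to infinity for $i<p$, is $\frac12$ for $i=p$, and tends to zero for $i>p$.
- The coefficient of $|x_{c,j,l}|$ tends to zero for $l<\alpha_j$, is a positive constant for $x_{j,j,\alpha_j}$, and tends to infinity otherwise.

Consider a sequence of points with bounded scaled objective. The variables with diverging coefficients tend to zero, and the $x_{j,j,\alpha_j}$ stay bounded. The remaining $p$ variables of each block stay bounded too, because the first $p$ residuals tend to zero and the associated $p\times p$ Vandermonde matrix is invertible. Every limit point satisfies
$$
r_{c,i}=0\ \ (i<p),\qquad x_{c,j,l}=0\ \text{ unless } l<\alpha_j\text{ or }(c,l)=(j,\alpha_j). \tag{11}
$$
Conversely, every point satisfying (11) has no diverging terms. So the scaled minimum converges to the minimum, subject to (11), of the terms with constant coefficients.

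Under (11), the variables $x_{j,j,\alpha_j}$ are unconstrained. Combining the residuals with the coefficients of the monic polynomial $P$ gives
$$r_{j,p}=P(\zeta_{j,\alpha_j})\,x_{j,j,\alpha_j}-P(0).$$
The limit problem thus splits into $k$ scalar Lasso problems, and
$$
T^{2p}\min_xf_{\rho(\alpha,\nu)}\to P(0)^2\,\Psi(\nu),\qquad\Psi(\nu)=\sum_j\big(\nu_j-\tfrac12\nu_j^2\big). \tag{12}
$$
Use the test values $\nu\in\{1/Q,2/Q,\dots,1\}^k$, where $Q=\lceil1/(4\sqrt{k\epsilon})\rceil$. We show that, for large $T$, no point is $(1+\epsilon)$-optimal at two different tests.

**(3) Equal $\alpha$.** If $\nu\ne\nu'$, then $Q\ge2$ and $\|\nu-\nu'\|_2\ge1/Q>2\sqrt{k\epsilon}$. Therefore
$$\Psi\Big(\frac{\nu+\nu'}2\Big)-\frac{\Psi(\nu)+\Psi(\nu')}2=\frac{\|\nu-\nu'\|_2^2}8>\frac{k\epsilon}2\ge\epsilon\,\frac{\Psi(\nu)+\Psi(\nu')}2 .$$
For fixed $x$, the objective is affine in $\nu$. By (12), for large $T$, a point that is $(1+\epsilon)$-optimal at both $\nu$ and $\nu'$ would beat the minimum at their midpoint.

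**(4) Different $\alpha$.** Let $\alpha\ne\alpha'$ with $p\le p'$. Some coordinate has $\alpha_j\le\alpha'_j-2$, so $\sum_j\min(\alpha_j,\alpha'_j)\le p'-2$.

Suppose a common $(1+\epsilon)$-optimal point exists for arbitrarily large $T$. A limit point satisfies (11) for both $\alpha$ and $\alpha'$. Its first block then has at most $p'-1$ nonzero variables and satisfies $r_{1,i}=0$ for $i<p'$. This is a linear dependence among at most $p'$ Vandermonde columns of length $p'$, including the column for the node $0$. The nodes are distinct, so this is impossible.

There are finitely many tests, so one $T$ works for all pairs. Their number is
$$Q^k\prod_j\big(\lfloor L_j/2\rfloor+1\big)\ge(4\sqrt{k\epsilon})^{-k}\prod_j\frac{n_j}{2k}.\qquad∎$$

### D. Proof of Lemma 4

Set $\mu_j=4^{t_j}$ and $\mu_*=1$. Let $\bar Z$ be $Z$ with block $j$ multiplied by $\sqrt{\mu_j}$. A *basis* is a set $B$ of rows for which $\bar Z_B$ is invertible. It has at most $m$ rows. By Cauchy–Binet, $D_\alpha\mu^\alpha$ is the sum of $\det(\bar Z_B)^2$ over the bases with $\alpha_j$ rows in block $j$.

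Fix a basis $B$ and put $Y=\bar Z\bar Z_B^{-1}$. Replacing $b\in B$ by a row $r$ multiplies $|\det\bar Z_B|$ by $|Y_{rb}|$. For a nonempty $S\subseteq J$, let $\gamma$ be the largest $|Y_{rb}|$ for which exactly one of $r,b$ lies in a block of $S$, with $\gamma=0$ if there is no such pair. We claim that
$$
\gamma\ge\gamma_0:=\frac{\delta}{80m^2}. \tag{13}
$$

Take $j\in S$ and a point $t'$ of the cell with $s_j(t')\ge\delta/2$ and $\phi_J(t')=0$. The coordinates of $t'-t$ differ from one another by at most $2$. They are neither all positive nor all negative, since $\phi_J(t')=\phi_J(t)$. Hence $\|t'-t\|_\infty\le2$.

Let $y$ be the vector in the range of $\bar Z$ that represents $(v(t'),1)$. Its entries are at most $4$ in absolute value. In $y_B$, set the entries in blocks of $S$ to zero, and multiply the result by $Y$ to obtain $y'$. Then $|y'_r|\le4m\gamma$ in the blocks of $S$, and $|y'_r-y_r|\le4m\gamma$ in all other blocks.

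Thus $y'$ represents some $v'\in\hat U$ with
$$\xi(v')\ge1-4m\gamma,\qquad\|v'\|_{t'}\le\sqrt{1-\delta/2}+16m^2\gamma .$$
By (4), $1-4m\gamma\le1-\delta/4+16m^2\gamma$, which proves (13).

Now let $\alpha$ maximize $D_\alpha\mu^\alpha$. For each basis with block counts $\alpha$, make the exchange supplied by (13). Each resulting basis arises in at most $(m+1)^2$ ways, and there are at most $(k+2)^2$ ordered pairs of blocks. So some pair $(i,j)$ with exactly one member in $S$ satisfies
$$
\gamma_1\le\frac{D_{\alpha+e_i-e_j}\,\mu_i}{D_\alpha\,\mu_j}\le1,\qquad\gamma_1=\frac{\gamma_0^2}{(m+1)^2(k+2)^2}. \tag{14}
$$
Every cut of $J\cup\{*\}$ has one side $S\subseteq J$. The pairs satisfying (14) therefore contain a spanning tree. Let $\hat\mu$ be the anchor of $\alpha$ and this tree. Following the tree from $*$ gives $|\log(\mu_j/\hat\mu_j)|\le(k+1)\log(1/\gamma_1)$ for all $j$. ∎

### E. Proof of Theorem 5

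Put $q=n-1$, fix $T>8\kappa^2$, and let $\tau_i=T^{2^i-1}$. For $y=(y_0,\dots,y_q)$, define affine functions by
$$u_0=w_0=1,\qquad u_i=u_{i-1}+\tau_iy_i,\qquad w_i=w_{i-1}-y_i .$$
Let $\mathcal P$ be the polyhedron given by the $2q+1$ inequalities
$$0\le y_i\le w_{i-1}-u_{i-1}/\tau_i\quad(1\le i\le q),\qquad u_q\le y_0 .$$
On $\mathcal P$ we have $u_i\ge1$ and
$$u_iw_i-u_{i-1}w_{i-1}=\tau_iy_i\,(w_{i-1}-u_{i-1}/\tau_i-y_i)\ge0 .$$
Hence $w_q>0$ and $y_0w_q\ge1$ on $\mathcal P$.

Suppose $(u_{i-1},w_{i-1})=(T^l,T^{-l})$ with $0\le l<2^{i-1}$. The interval for $y_i$ is then nonempty. Its lower end keeps $l$, and its upper end replaces $l$ by $2^i-1-l$. By induction, for each $0\le l<2^q$, some point of $\mathcal P$ has $y_0=T^l$ and $w_q=T^{-l}$. This point also satisfies $\sum_{i\ge1}y_i\le1$.

Let $\operatorname{viol}(y)$ be the sum of the violations of the inequalities of $\mathcal P$. Hoffman's theorem [18] states that the distance to a nonempty polyhedron is at most a constant times this sum. So there is $W$ such that every $y$ has a point of $\mathcal P$ at which $y_0$ and $w_q$ each differ from their values at $y$ by at most $W\operatorname{viol}(y)$. Define
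$$V(y)=(w_q(y))_++W\operatorname{viol}(y).$$
This has the form $\|(Gy-g)_+\|_1$ with $2n$ rows, and
$$
(|y_0|+V(y))\,V(y)\ge1\qquad\text{for all }y. \tag{15}
$$

At $\rho=T^{3l}$, the point found above shows that the minimum is at most $2T^{2l}$. Suppose one $y$ is within a factor $\kappa$ at both $T^{3l}$ and $T^{3l'}$, where $l<l'$. Then $|y_0|\le2\kappa T^l$ and $V(y)\le2\kappa T^{-l-1}$. The left side of (15) is then at most $8\kappa^2/T<1$, a contradiction. The $2^q$ weights $T^{3l}$ therefore need distinct points. ∎
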